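\documentclass[aps,physrev,reprint]{revtex4-2}

\usepackage{amsmath,amssymb,mathtools,amsthm,bm,braket}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\flo}[1]{\|#1\|_{\mathrm F}}
\newcommand{\ope}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_2}
\newcommand{\De}{\mathcal D_\epsilon}
\newcommand{\Qm}{Q_{\max}}
\newcommand{\CN}{\mathcal{CN}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Limits of Dequantization for Diagonally Weighted Matrix Functions:\\ Exponential Quantum Advantage in Sampling Optimized Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The quantum sampler for optimized random features was proposed as an exponential speedup that needs neither sparsity nor low rank, and it was recently dequantized for inverse-polynomial regularization.
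We prove that the sampling task has an exponential quantum advantage when the regularization scales inversely with the number $n$ of data points.
At constant condition number and accuracy, a constant number of quantum queries suffices, whereas classical sampling-and-query algorithms need $\Omega(n^{1/4})$ queries, even to improve on data-independent features by more than a constant factor.
The advantage persists for a fixed, known kernel, and at polynomial condition number the task is hard for one-clean-qubit computation.
For samplers that also depend on the labels, we determine the classical query complexity for every kernel and data set, and more generally for every linear map.
Up to a logarithm and the dependence on the accuracy, it is the square of a smoothed interference norm of the map.
\end{abstract}

\maketitle

\textit{Introduction.}---
Random features replace a kernel by a finite sample of Fourier modes~\cite{RR}.
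Drawing the modes from a data-dependent optimized distribution reduces their number to the degrees of freedom of the learning problem, up to a logarithm~\cite{Bach,Avron}.
Yamasaki, Subramanian, Sonoda, and Koashi~\cite{YSSK} gave a quantum sampler for this distribution based on quantum singular value transformation (QSVT)~\cite{GSLW}.
The matrix that it inverts is assumed to be neither sparse nor of low rank, so the sampler appeared to escape the known dequantization methods~\cite{Tang,Chia,GLG}.

Isogai, Murao, and Yamasaki~\cite{IMY} recently dequantized it by truncating the diagonal matrix of data weights to its heavy coordinates.
Their sampler runs in time polynomial in the input dimension $D$ and in $\Qm/\epsilon$, where $\Qm$ is the norm of the kernel and $\epsilon$ is the regularization.
This removes the proposed separation when $\Qm/\epsilon=\poly(D)$.

That regime, however, keeps the regularization large while the data set grows.
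For $n$ equally weighted points with Gram matrix $\bm K$, the matrix to be inverted is proportional to $\bm K+n\epsilon\bm I$.
The familiar matrix $\bm K+\bm I$ of Gaussian-process regression corresponds to $\epsilon=1/n$.
There the bounds of both Ref.~\cite{YSSK} and Ref.~\cite{IMY} are polynomial in $n$, which may be exponential in $D$.
Neither work gives a classical lower bound, so it has remained open whether the task admits an exponential quantum advantage at all.

Here we prove that it does.
We first give a quantum sampler whose cost depends on a condition number and not on $1/\epsilon$.
We then show that a classical algorithm with the corresponding oracles needs a number of queries polynomial in $n$, and we give complexity-theoretic evidence that the advantage persists without oracles.
Finally, we consider features drawn according to their weight in the trained model, as in the ridgelet samplers of Refs.~\cite{YSHS,IYSM}.
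For these we obtain matching classical bounds for each individual linear map.

Separations from sampling-and-query algorithms are known for sparse linear systems~\cite{GL}, for element-wise transforms~\cite{RS}, and, with a quartic gap, for dense linear algebra~\cite{CHKO}.
Hardness for the one-clean-qubit class $\mathsf{DQC1}$~\cite{KL,SJ} is known for spectral sums of local Hamiltonians~\cite{CM,EHL}.
Those hard matrices do not have the form required here, namely a positive semidefinite convolution restricted to a set of data points.
Our query bounds use the collision argument of Simon~\cite{Simon}.
Our circuit embedding is a version of Feynman's clock~\cite{Feynman} that uses only two bases, a restriction also studied by Ma and Natarajan~\cite{MN}.

\textit{Problem setting.}---
We follow Refs.~\cite{YSSK,IMY} with lighter notation.
Let $\mathcal X=\mathbb Z_G^D$ and $N=G^D$, and let $\bm F$ be the Fourier transform on $\mathcal X$.
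The real symmetric kernel is $\bm k=\bm F^\dagger\bm Q\bm F$, where $\bm Q$ is diagonal with entries $0\le Q(v)\le\Qm$.
We rescale $\bm k$ and $\epsilon$ together so that $\bm k(0,0)=1$.
The empirical distribution $q$ is also written as a diagonal matrix $\bm q$, and $q_{\max}$ is a known bound on its entries.
Set
\begin{equation}
\bm E=\sqrt{\bm q}\,\bm F\sqrt{\bm Q},\qquad
\bm\Sigma=\bm E\bm E^\dagger=\sqrt{\bm q}\,\bm k\sqrt{\bm q},
\end{equation}
and let $\bm\Sigma_\epsilon=\epsilon\bm I+\bm\Sigma$ and $\ket{\phi_v}=\bm E\ket v$.
The optimized distribution is
\begin{equation}
\De(v)=\frac{w(v)}{d},\qquad
w(v)=\bra{\phi_v}\bm\Sigma_\epsilon^{-1}\ket{\phi_v},
\end{equation}
where $d=\sum_vw(v)=\tr(\bm\Sigma\bm\Sigma_\epsilon^{-1})$ is the number of degrees of freedom.

A classical algorithm has query access $\mathrm Q(\bm Q)$ and sampling-and-query access $\mathrm{SQ}(\sqrt{\bm q})$, as in Ref.~\cite{IMY}.
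A quantum algorithm has the coherent versions of the same operations.
These include entry queries to $q$, which our sampler uses in addition to state preparation.

The parameter that governs the quantum cost is
\begin{equation}
\kappa\coloneqq q_{\max}\Qm/\epsilon .
\end{equation}
Since $\ope{\bm\Sigma}\le\kappa\epsilon$, the condition number of $\bm\Sigma_\epsilon$ is at most $1+\kappa$.
The squared norm of $\ket{\phi_v}$ is $\tau(v)=Q(v)/N$, the data-independent distribution of Ref.~\cite{RR}.
Hence $\tau(v)/(1+\kappa)\le\epsilon w(v)\le\tau(v)$, which gives
\begin{equation}
\frac1{(1+\kappa)\epsilon}\le d\le\frac1\epsilon,\qquad
\De(v)\le(1+\kappa)\tau(v).
\label{eq:basic}
\end{equation}
By the first relation, $\Qm/\epsilon=\poly(D)$ is in effect a low-rank assumption.
By the second, ignoring the data undersamples a feature by a factor of at most $1+\kappa$.

\textit{Two-projector method.}---
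Our hard instances have $G=2$, data uniform on a subset of the cube, and $Q(v)\in\{0,\Qm\}$.
Thus $\bm q=\bm P_S/n$ and $\bm k=\Qm\bm P_Q$, where the projector $\bm P_S$ is diagonal in the standard basis and the projector $\bm P_Q$ is diagonal in the Fourier basis $\ket{\tilde v}=\bm F\ket v$.
From $\bm E^\dagger\bm\Sigma_\epsilon^{-1}\bm E=\bm E^\dagger\bm E(\epsilon\bm I+\bm E^\dagger\bm E)^{-1}$ we obtain
\begin{equation}
w(v)=\bra{\tilde v}f(\bm P_Q\bm P_S\bm P_Q)\ket{\tilde v},\quad
f(x)=\frac{\kappa x}{1+\kappa x}.
\label{eq:two}
\end{equation}

The optimized distribution is therefore sensitive to how the two projectors are positioned.
Suppose that both have density $\alpha$.
If they commute, their product has relative rank $\alpha^2$, whereas for unrelated subsets its relative rank is of order $\alpha$.
A hidden subspace can make them commute while both subsets look random to a classical algorithm.
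We use this to place most of the optimized distribution on a small set of frequencies that cannot be located classically.

The same two projectors can also run a computation.
Alternating the reflections about their ranges advances a clock that is stored half in each basis, and each step applies one gate.
Equation~\eqref{eq:two} then reveals the trace of the circuit.

\textit{Main result.}---
The first theorem gives the quantum sampler.
It follows the scheme of Ref.~\cite{YSSK}, with the data weights encoded as $\sqrt{\bm q/q_{\max}}$.

\begin{theorem}[Quantum sampler]\label{thm:quantum}
For $\delta\in(0,1/2)$, a quantum algorithm samples within total variation distance $\delta$ of $\De$ using
\begin{equation}
O\!\left[\sqrt{\Qm}\,(1+\kappa)\log^2\frac{2+\kappa}{\delta}\right]
\end{equation}
queries. The number of further gates per query is polynomial in $D$, $\log G$, and the number of bits of precision.
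\end{theorem}

The second theorem shows that no classical algorithm comes close.

\begin{theorem}[Classical lower bound]\label{thm:lower}
Let $\kappa\ge4$ be a power of four, let $J\in\{\sqrt\kappa,\kappa\}$, and let $h$ be an integer with $2^h\ge\kappa$.
Consider instances with $G=2$, $D=2h+\log_2J$, data uniform on $n=J4^h/\kappa$ points, $\Qm=\kappa$, and $\epsilon=1/n$.
Suppose that a classical algorithm makes at most
\begin{equation}
n^{1/4}/(3\kappa^{5/2})
\end{equation}
queries in expectation on each instance.
Then on some instance its output distribution $\mathcal D'$ has the following property.

(a) If $J=\sqrt\kappa$, then $\dtv(\De,\mathcal D')\ge1-9/\sqrt\kappa$.

(b) If $J=\kappa$, then some set of frequencies has probability at least $1/6$ under $\De$ and at most $4/\kappa$ under $\mathcal D'$.
Moreover, at least $\kappa d/160$ independent features $v_a\sim\mathcal D'$ are needed before, with probability $1/2$, there are weights $c_a\ge0$ with
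\begin{equation}
\epsilon\bm I+\sum_ac_a\ket{\phi_{v_a}}\!\bra{\phi_{v_a}}\succeq0.9\,\bm\Sigma_\epsilon .
\label{eq:spectral}
\end{equation}
\end{theorem}

For a sufficiently large constant $\kappa$, Theorems~\ref{thm:quantum} and~\ref{thm:lower} separate $O(1)$ quantum queries from $\Omega(2^{D/4})$ classical queries, even if the classical algorithm is allowed error $0.99$.
Part (b) shows that the hard part of the distribution is the part that matters for approximating the kernel.
Optimized features achieve Eq.~\eqref{eq:spectral} with $O(d\log d)$ samples~\cite{Avron}.
The classical sampler undersamples by a factor of at least $\kappa/24$, while by Eq.~\eqref{eq:basic} a sampler that never looks at the data loses at most $1+\kappa$.

In Theorem~\ref{thm:lower} the kernel is part of the hidden input.
The next theorem places all the difficulty in the data, and its second part needs no oracle.

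\begin{theorem}[Hardness for fixed kernels]\label{thm:fixed}
There are explicit families of kernels on $\F^D$ with $\Qm\le2$ for which the following statements hold, with data uniform on at least half of the cube.

(a) For some absolute constants $\kappa$ and $\delta>0$, classical sampling within distance $\delta$ of $\De$ requires $\Omega(n^{1/4})$ queries to the data.

(b) Suppose that the data set is specified by its size and a membership circuit.
If a classical algorithm samples within distance $\delta$ of $\De$ in time polynomial in the length of this description, $\kappa$, and $1/\delta$, then $\mathsf{DQC1}\subseteq\mathsf{BPP}$.
\end{theorem}

The proofs are given in Appendices~\ref{app:quantum}--\ref{app:fixed}.
Together with Ref.~\cite{IMY}, these results identify the parameter that controls dequantization.
Equation~\eqref{eq:basic} gives $\Qm/\epsilon\le\Qm(1+\kappa)d$, so diagonal truncation costs $\poly(d)$ queries when $\Qm$, $\kappa$, and $\delta$ are fixed.
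Theorem~\ref{thm:lower} gives the lower bound $\Omega(d^{1/4})$, because $d\le n$.
For large constants $\Qm$ and $\kappa$, the worst-case classical cost of one feature is therefore $d^{\Theta(1)}$, while the quantum cost is independent of $d$.

\textit{Label-dependent features.}---
Let $\bm x$ be the normalized vector of labels weighted by $\sqrt{\bm q}$.
Ridge regression assigns the coefficients $\bm E^\dagger\bm\Sigma_\epsilon^{-1}\bm x$ to the features.
Sampling features by their squared coefficients amounts to measuring $\bm A\bm x$ for the contraction $\bm A=2\sqrt\epsilon\,\bm E^\dagger\bm\Sigma_\epsilon^{-1}$.
Since this is linear in the labels, we can replace worst-case constructions by a formula that applies to each $\bm A$.

Let $\bm A$ be any known complex matrix with $\ope{\bm A}\le1$.
One state preparation and one use of a block encoding output $i$ with probability $|(\bm A\bm x)_i|^2$, and a failure symbol $\perp$ otherwise.
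Let $S_\delta(\bm A)$ be the least expected number of queries to $\mathrm{SQ}(\bm x)$ with which a classical algorithm reproduces this distribution within distance $\delta$ for every complex unit vector $\bm x$.

Write $\mathcal I(\bm A)$ for the operator norm of the matrix with entries $|\bm A(i,j)|$.
This is Stahlke's interference-producing capacity~\cite{Stahlke}.
Building on Ref.~\cite{VdN}, he showed that $O(\mathcal I^2)$ samples suffice to estimate an overlap to constant accuracy.
Define its smoothed version
\begin{equation}
K_\eta(\bm A)\coloneqq\min\{\mathcal I(\bm A'):\ope{\bm A-\bm A'}\le\eta\},
\end{equation}
which is the value of a semidefinite program.

\begin{theorem}[Classical cost of a linear sampler]\label{thm:law}
There are absolute constants $c,C>0$ such that, for every contraction $\bm A$ and every $\delta\in(0,1/2)$,
\begin{align}
S_\delta(\bm A)&\le C\delta^{-3}(1+K_+^2)\log(2+K_+),\label{eq:law-up}\\
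S_\delta(\bm A)&\ge c\,\delta^{7}K_-^2/\log(2+K_-)-1,\label{eq:law-low}
\end{align}
where $K_+=K_{\delta/10}(\bm A)$ and $K_-=K_{C\delta^{1/4}}(\bm A)$.
\end{theorem}

Both bounds have exponent two for every matrix, and neither involves its dimensions.
The upper bound comes from a sampler that repeatedly doubles a set of paths and discards the set when its two halves cancel.
For the lower bound, a solution of the dual program defines a Gaussian input for which few queries leave the output amplitudes uncertain.
A quantum measurement avoids outcomes whose amplitude is near zero, and a classical algorithm cannot avoid them while it is uncertain.
The details are in Appendix~\ref{app:law}.

For example, $\bm k=\bm I$ with uniform data and $\epsilon=1/N$ gives $\bm A=\bm F^\dagger$.
Any $\bm A'$ within $\eta$ of it satisfies $(1-\eta)N\le|\tr(\bm F\bm A')|\le\sqrt N\,\mathcal I(\bm A')$.
Theorem~\ref{thm:law} thus recovers, up to a logarithm, the linear lower bound for Fourier sampling~\cite{AA,AC}, here for complex inputs.
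Those works, and the test-function method of Ref.~\cite{CHKO}, treat Fourier characters, whereas Eq.~\eqref{eq:law-low} assumes no structure.

\textit{Conclusion.}---
Sampling optimized random features has an exponential quantum advantage under matched oracles.
The advantage is absent from the regime of Ref.~\cite{IMY} because the number of degrees of freedom is polynomial there.
For samplers that are linear in their input, the classical query cost is given by the squared smoothed interference.

The scope of these statements is as follows.
The advantage concerns the cost of one feature.
The full learning procedure uses at least of order $d$ features, so for polynomial $\Qm$ and $\kappa$ its classical cost remains polynomial in $D$ and the size of the model.
Our hard kernels are constructed for the purpose, and we make no claim about the Gaussian kernel.
Theorem~\ref{thm:law} counts queries and does not charge for preprocessing $\bm A$.
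Finding the best exponent in Theorem~\ref{thm:lower}, and classifying the kernels for which $\De$ is hard to sample, are left open.

\clearpage
\appendix

\section{Preliminaries}

\subsection{Notation and access models}
We write $\ope{\cdot}$, $\flo{\cdot}$, and $\|\cdot\|_1$ for the operator, Frobenius, and trace norms, and $\ntr$ for the trace divided by the dimension.
The circular complex Gaussian law with $\E|\xi|^2=s^2$ is $\CN(0,s^2)$.
For such a variable, $|\xi|^2/s^2$ is exponentially distributed with mean one.
For $G=2$, the transform $\bm F$ is a tensor power of the Hadamard gate $\bm H$.

The oracle $\mathrm{SQ}(\bm x)$ returns a requested entry $x_j$, the norm $\|\bm x\|$, or an index $j$ drawn with probability $|x_j|^2/\|\bm x\|^2$.
Each operation counts as one query, and a diagonal matrix is treated as a vector.
Coherent access consists of reversible entry queries, a unitary preparing $\sum_x\sqrt{q(x)}\ket x$, and their inverses.
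In our hard instances the density of the data set is known, so amplitude amplification implements this unitary from membership queries.
The separations therefore also hold in the ordinary Boolean query model.

\subsection{Results used without proof}
\begin{enumerate}
\item[(F1)] If $p$ is a real even polynomial of degree $m$ with $|p|\le1$ on $[-1,1]$, then $p(\sqrt{\bm B^\dagger\bm B})$ can be block encoded with $O(m)$ uses of a block encoding of $\bm B$ and its inverse~\cite{GSLW}.
\item[(F2)] If the flagged part of a prepared state has norm at least a known $a$, its normalization can be prepared within trace distance $\delta$ with $O(a^{-1}\log(2/\delta))$ uses of the preparation and its inverse~\cite{YLC}.
\item[(F3)] Suppose that a function is analytic and bounded by one in the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. Its Chebyshev truncation of degree $m$ has error at most $2\rho^{-m}/(\rho-1)$ on $[-1,1]$~\cite{Tref}.
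\item[(F4)] With $T$ adaptive queries, a random permutation of a set $Y$ can be distinguished from a random function $Y\to Y$ with advantage at most $T^2/(2|Y|)$~\cite{BR}.
\item[(F5)] Estimating the normalized trace of a polynomial-size quantum circuit to inverse-polynomial additive error is $\mathsf{DQC1}$-hard~\cite{KL,SJ}. Up to a known global phase, any circuit can be efficiently approximated by Hadamard and controlled-$\operatorname{diag}(1,i)$ gates; see Ref.~\cite{Aharonov}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:quantum}}\label{app:quantum}

Entry queries and controlled rotations give a block encoding of
\begin{equation}
\bm B=\sqrt{\bm Q/\Qm}\;\bm F^\dagger\sqrt{\bm q/q_{\max}}
\end{equation}
with $O(1)$ queries, and $\kappa\bm B^\dagger\bm B=\bm\Sigma/\epsilon$.
The function $\frac12(1+\kappa z^2)^{-1/2}$ is analytic and bounded by one for $|\operatorname{Im}z|\le1/(2\sqrt{1+\kappa})$, because $\operatorname{Re}(1+\kappa z^2)\ge3/4$ there.
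Put $\eta=\delta/(8\sqrt{1+\kappa})$.
By (F3), an even polynomial $p$ of degree $O(\sqrt{1+\kappa}\log((2+\kappa)/\delta))$ approximates this function within $\eta$ on $[-1,1]$.
By (F1), we can block encode a matrix within $\eta$ of $\frac12\sqrt\epsilon\,\bm\Sigma_\epsilon^{-1/2}$.

Prepare the uniform superposition of $\ket v$ and the state $\sum_x\sqrt{q(x)}\ket x$.
Apply the phase $e^{-2\pi ix\cdot v/G}$, and rotate a flag by the amplitude $\sqrt{Q(v)/\Qm}$.
The flagged part is $\Qm^{-1/2}\sum_v\ket v\ket{\phi_v}$, of norm $\Qm^{-1/2}$.
After the block encoding acts on the second register, the flagged part is within $\eta\Qm^{-1/2}$ of
\begin{equation}
\frac{\sqrt\epsilon}{2\sqrt{\Qm}}\sum_v\ket v\,\bm\Sigma_\epsilon^{-1/2}\ket{\phi_v}.
\end{equation}
By Eq.~\eqref{eq:basic}, this vector has norm at least $[4\Qm(1+\kappa)]^{-1/2}$.
Measuring its first register gives $\De$.
The two normalized vectors differ by at most $4\eta\sqrt{1+\kappa}=\delta/2$.
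Applying (F2) with error $\delta/2$ takes $O(\sqrt{\Qm(1+\kappa)}\log(2/\delta))$ rounds, which proves the theorem. \qed

\section{Hidden subspaces and the proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:hidden}
Let $V$ be a uniformly random $h$-dimensional subspace of $\F^{2h}$.
Consider finitely many Boolean tables on $\F^{2h}$, independent given $V$.
Each table is assigned one of $\{0\}$, $V$, $V^\perp$ and is constant on the cosets of that subspace.
Its values on the cosets are either independent Bernoulli$(\alpha)$ variables, or uniformly random subject to having exactly a fraction $\alpha$ of ones.
The output of an algorithm making at most $T$ queries changes by at most $T^2/2^h$ in total variation if all entries of all tables are replaced by independent Bernoulli$(\alpha)$ variables.
\end{lemma}

\begin{proof}
Given $V$, a table with an exact fraction of ones is a fixed table composed with a random permutation of at least $2^h$ cosets.
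By (F4), replacing these permutations by random functions costs at most $T^2/2^{h+1}$ in total, since the proof of (F4) charges each pair of queries to the same table once.
All values on cosets are now independent.

The answers agree with those of fully independent tables until two distinct queried points of one table differ by an element of its subspace.
For fully independent tables, the queries are independent of $V$.
A fixed nonzero vector lies in $V$ with probability at most $2^{-h}$, and the same holds for $V^\perp$.
A union bound over pairs costs another $T^2/2^{h+1}$.
\end{proof}

\subsection{The instances}
Put $M=4^h$ and $\alpha=1/\kappa$.
Write points as $(a,x)$ and frequencies as $(j,u)$, where $a,j\in\F^{\log_2J}$ and $x,u\in\F^{2h}$.
We call $j$ the sector.
Choose $V$ as in Lemma~\ref{lem:hidden} and a uniformly random sector $j^*$.
Then choose the following subsets of $\F^{2h}$ independently and uniformly, each of density exactly $\alpha$:
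\begin{itemize}
\item a union $S$ of cosets of $V$;
\item for each $j\ne j^*$, a union $T_j$ of cosets of $V^\perp$;
\item an unrestricted subset $T_{j^*}$.
\end{itemize}
The data set is $\{(a,x):x\in S\}$, and $Q(j,u)=\kappa\,\bm1[u\in T_j]$.
Thus $n=J\alpha M$ and $\bm k(0,0)=1$, and $\epsilon=1/n$ gives $q_{\max}\Qm/\epsilon=\kappa$.

Let $\bm P$ project onto the coordinates in $S$, and let $\bm\Pi_j$ project onto the Fourier modes in $T_j$.
The data projector acts trivially on the first register and so preserves the sectors.
By Eq.~\eqref{eq:two} and $f(0)=0$, the total weight of sector $j$ is
\begin{equation}
d_j=\tr f(\bm Y_j),\qquad\bm Y_j=\bm P\bm\Pi_j\bm P .
\end{equation}
Every diagonal entry of $\bm\Pi_j$ equals $\alpha$, so $\tr\bm Y_j=\alpha^2M$.

For $j\ne j^*$, the Fourier transform of the indicator of $T_j$ is supported on $V$.
Hence $\bm\Pi_j$ is a linear combination of translations by elements of $V$, and it commutes with $\bm P$.
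Then $\bm Y_j$ is a projector and
\begin{equation}
d_j\le\alpha^2M\qquad(j\ne j^*).
\end{equation}

For $j^*$, the entry $\bm\Pi_{j^*}(x,y)$ depends only on $x+y$.
The squares in each row sum to $\alpha$, and the law of $T_{j^*}$ is invariant under invertible linear maps.
Each off-diagonal entry therefore has mean square $\alpha(1-\alpha)/(M-1)$, and
\begin{equation}
\E\tr\bm Y_{j^*}^2=\alpha^3M+\alpha M(\alpha M-1)\frac{\alpha(1-\alpha)}{M-1}\le2\alpha^3M .
\end{equation}
Call the instance good if $\tr\bm Y_{j^*}^2\le4\alpha^3M$.
This has probability at least $1/2$.
On a good instance, the Cauchy--Schwarz inequality over the eigenvalues gives
\begin{equation}
d_{j^*}\ge\frac{\kappa(\tr\bm Y_{j^*})^2}{\tr\bm Y_{j^*}+\kappa\tr\bm Y_{j^*}^2}\ge\frac{\alpha M}5 ,
\label{eq:special}
\end{equation}
and consequently
\begin{equation}
\De(\text{sector }j^*)\ge\frac1{1+5J/\kappa}.
\label{eq:mass}
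\end{equation}

\subsection{The classical algorithm}
Let $T=n^{1/4}/(3\kappa^{5/2})$.
An entry query costs one membership query to $S$ or to some $T_j$, and all norms are known.
A sample from $q$ costs $\kappa$ membership queries in expectation, by rejection from the uniform distribution.
Stop the algorithm if it requests more than $T'=2J\kappa T$ membership queries.
By Markov's inequality, this happens with probability at most $1/(2J)$.

Since $n\le4^h$ and $J\le\kappa$, we have $T'^2/2^h\le4/(9\kappa)\le1/(2J)$.
Apply Lemma~\ref{lem:hidden} for each value of $j^*$.
With fully independent tables, the output is independent of $j^*$.
The original algorithm therefore outputs sector $j^*$ with probability at most
\begin{equation}
\frac1J+\frac1{2J}+\frac1{2J}=\frac2J .
\end{equation}
Hence some good instance has $\mathcal D'(\text{sector }j^*)\le4/J$.
With Eq.~\eqref{eq:mass}, this proves (a) and the first assertion of (b).

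For the feature count, let $J=\kappa$.
The rank of $\bm Y_{j^*}$ is at most $\alpha M$, so $d\le2\alpha M$.
By Eq.~\eqref{eq:special}, at least $\alpha M/10\ge d/20$ of its eigenvalues $x$ satisfy $f(x)>1/10$.
They give a subspace of sector $j^*$ on which $\bm\Sigma>\epsilon/9$, that is, $0.9\,\bm\Sigma_\epsilon>\epsilon$.
Features from other sectors are orthogonal to this subspace.
If fewer than $d/20$ features lie in sector $j^*$, some unit vector in the subspace is orthogonal to all the features, and Eq.~\eqref{eq:spectral} fails.
By Markov's inequality, $s$ features succeed with probability at most $(4s/\kappa)/(d/20)$.
This is below $1/2$ unless $s\ge\kappa d/160$. \qed

\section{Trace embedding and the proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

\begin{lemma}\label{lem:trace}
Let $L\ge4$ be even and let $\gamma\in(0,1)$.
On $\ell$ qubits, let $\bm Z_1,\dots,\bm Z_L$ be reflections diagonal in the standard basis, and let $\bm X_1,\dots,\bm X_L$ be reflections diagonal in the Fourier basis.
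Put $\bm U=\bm X_L\bm Z_L\cdots\bm X_1\bm Z_1$.
There is an instance with $G=2$, $D=\ell+O(\log L)$, $\Qm\le2$, and $\kappa\le4L^2$ with the following properties.
\begin{enumerate}
\item The kernel depends only on the $\bm X_t$, and $\kappa$ depends only on $L$ and $\gamma$.
\item The data set has known size $n\ge N/2$, and membership is decided from one entry of one $\bm Z_t$.
\item From $\poly(L/\gamma)$ samples with total variation error $1/\poly(L/\gamma)$, one can efficiently estimate $\ntr\bm U$ within $\gamma$ with probability $9/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m=O(\log L)$ with $2^m>L^3$.
Greedily choose a set $\mathcal C=\{c_1,\dots,c_L\}\subset\F^m$ of distinct elements, no four of which sum to zero.
Indices are taken modulo $L$.
The clock consists of two $m$-qubit registers.
We write $\ket{a,b}=\ket a\otimes\bm H^{\otimes m}\ket b$ and define
\begin{align}
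\bm R_S\ket{c_t,b}\psi&=\ket{c_t,\,b+c_{t-1}+c_t}\bm Z_t\psi,\\
\bm R_Q\ket{a,c_t}\psi&=\ket{a+c_t+c_{t+1},\,c_t}\bm X_t\psi .
\end{align}
The operator $\bm R_S$ is the identity when $a\notin\mathcal C$, and $\bm R_Q$ is the identity when $b\notin\mathcal C$.

A shift of labels in one of the two bases is a diagonal sign matrix in the other.
Thus $\bm R_S$ is a reflection diagonal in the standard basis, and $\bm R_Q$ is a reflection diagonal in the Fourier basis.
Both have trace $(2^m-L)2^{m+\ell}\ge0$.
We take $\bm P_S=(\bm I+\bm R_S)/2$ and $\bm P_Q=(\bm I+\bm R_Q)/2$ in Eq.~\eqref{eq:two}.
Each has known rank at least $N/2$, so the normalization $\bm k(0,0)=1$ gives $\Qm\le2$.
Put $r=\gamma/4$ and $\eta=L^{-1}\ln(1/r)$, and choose $\epsilon$ so that $\kappa=1/\sinh^2(\eta/2)\le4L^2$.

The two reflections define a graph on clock labels, and both preserve the space belonging to each component.
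One component is the cycle
\begin{equation}
\cdots\,(c_t,c_{t-1})\overset S\longleftrightarrow(c_t,c_t)\overset Q\longleftrightarrow(c_{t+1},c_t)\,\cdots
\end{equation}
of length $2L$.
An $S$-edge outside this cycle cannot have both of its $b$-labels in $\mathcal C$, by the choice of $\mathcal C$.
One of its endpoints therefore has degree one, and the same argument applies to $Q$-edges.
So every other component is a path or a single vertex.
On such a component, a unitary controlled by the clock label conjugates all the gates on the edges to the identity.

It follows that the probability that the $b$-part of a sampled frequency lies outside $\mathcal C$ is
\begin{equation}
p=\frac{z_0}{z_1+z}.
\end{equation}
Here $2^\ell z$ is the trace of $f(\bm P_Q\bm P_S\bm P_Q)$ on the cycle, $2^\ell z_1$ is its trace on the other components, and $2^\ell z_0$ is the part of the latter with $b\notin\mathcal C$.
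The numbers $z_0$ and $z_1$ do not depend on the gates, and they can be computed from matrices of size $4^m$.
An isolated vertex gives $z_0\ge f(1)=1/\cosh^2(\eta/2)\ge r$, and $z_1+z\le4^m$.
Thus an inverse-polynomial estimate of $p$ gives an inverse-polynomial estimate of $z$.

On the c, the range of $\bm P_Q$ is spanned by
\begin{equation}
e_t(\psi)=\big(\ket{c_t,c_t}\psi+\ket{c_{t+1},c_t}\bm X_t\psi\big)/\sqrt2 .
\end{equation}
Define a unitary on this range by $\bm Te_t(\psi)=e_{t+1}(\bm Z_{t+1}\bm X_t\psi)$.
Applying $\bm R_S$ to the two terms of $e_t(\psi)$ shows that $\bm P_Q\bm R_S\bm P_Q=(\bm T+\bm T^\dagger)/2$.
Hence $\bm P_Q\bm P_S\bm P_Q=(2\bm I+\bm T+\bm T^\dagger)/4$ on this range.
Since $\cosh\eta=1+2/\kappa$, the expansion of the Poisson kernel gives
\begin{equation}
f\Big(\frac{1+\cos\theta}2\Big)=1-\tanh\frac\eta2\sum_{j\in\mathbb Z}(-e^{-\eta})^{|j|}e^{ij\theta}.
\end{equation}
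The trace of $\bm T^j$ vanishes unless $L$ divides $j$, and $\tr\bm T^{Lj}=L\tr\bm U^j$ is real.
Therefore
\begin{equation}
z=L-L\tanh\frac\eta2\Big(1+2r\sum_{j\ge1}r^{j-1}\,\ntr\bm U^j\Big).
\end{equation}
The last sum is within $r/(1-r)\le\gamma/3$ of $\ntr\bm U$.
Its coefficient has magnitude $\Omega(\gamma)$, because $\eta\ge1/L$.
Estimating $p$ by an empirical frequency proves the third property.
\end{proof}

For qubits $i$ and $j$, let $\bm C_{ij}$ be the controlled-$Z$ gate, and let $\widetilde{\bm C}_{ij}=\bm H_i\bm H_j\bm C_{ij}\bm H_i\bm H_j$.
The identity $(\bm H_i\bm H_j\bm C_{ij})^3=\mathrm{SWAP}_{ij}$, also used in Ref.~\cite{AA}, gives
\begin{equation}
\bm G_{ij}\coloneqq\widetilde{\bm C}_{ij}\bm C_{ij}\widetilde{\bm C}_{ij}=\mathrm{SWAP}_{ij}\bm H_i\bm H_j .
\label{eq:gadget}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(a)]
Take $\ell=2h$, $L=8$, and $\gamma=1/4$, and pair the qubits.
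Let every $\bm X_t$ be the product of $\widetilde{\bm C}$ over the pairs, which fixes the kernel.
For even $t$, let $\bm Z_t$ be the product of $\bm C$ over the pairs.

Let $g_1,g_2:\F^\ell\to\{\pm1\}$, with diagonal matrices $\bm D_1,\bm D_2$.
Take $\bm Z_1=\bm Z_5=\bm D_1$, and let $\bm Z_3=\bm Z_7$ be $\bm D_2$ with the two bits in each pair exchanged.
By Eq.~\eqref{eq:gadget}, $\bm U=(\bm H^{\otimes\ell}\bm D_2\bm H^{\otimes\ell}\bm D_1)^2$, so
\begin{equation}
\ntr\bm U=\sum_y\widehat g_2(y)^2\,\E_x[g_1(x)g_1(x+y)],
\end{equation}
where $\widehat g_2(y)=\E_u[g_2(u)(-1)^{u\cdot y}]$.

If $g_1$ is constant on cosets of $V$ and $g_2$ is constant on cosets of $V^\perp$, this equals one.
If both functions are uniformly random, its expected absolute value is at most $2^{-\ell}+2^{(1-\ell)/2}$.
By Lemma~\ref{lem:trace}, a constant number of samples with small constant error distinguishes the two cases.
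Each call to $\mathrm{SQ}(\sqrt{\bm q})$ costs at most two queries to $g_1,g_2$ in expectation.
Markov's inequality and Lemma~\ref{lem:hidden} with $\alpha=1/2$ give the lower bound $\Omega(2^{h/2})=\Omega(n^{1/4})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}(b)]
Start from a circuit as in (F5), and represent the imaginary unit by the Pauli product $XZ$ on one extra qubit~\cite{Aharonov}.
The new circuit consists of Hadamard gates and diagonal sign gates.
Its normalized trace is the real part of the original one, and appending $XZ$ gives the imaginary part up to sign.

Add a spare qubit $0$ and replace each $\bm H_i$ by $\bm H_i\bm H_0$.
If the number of these gates is odd, append a Pauli $Z$ on the spare qubit, so that it contributes the known factor $1/\sqrt2$ to the normalized trace.
For any third qubit $k$, Eq.~\eqref{eq:gadget} gives $\bm G_{ik}\bm G_{kj}\bm G_{ik}=\mathrm{SWAP}_{ij}$.
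Each $\bm H_i\bm H_j$ is therefore a product of four gates $\bm G$.

Let the list $(\bm X_t)$ sweep repeatedly through all pairs $(i,j)$, with $\widetilde{\bm C}_{ij}$ occurring twice in succession.
This list depends only on $\ell$ and $L$.
Placing $\bm I$ between two equal factors cancels them, and placing $\bm C_{ij}$ there produces $\bm G_{ij}$.
The remaining positions $\bm Z_t$ hold the diagonal gates.
One sweep per gate realizes the circuit as $\bm U$ with polynomial $L$.
By Lemma~\ref{lem:trace}, an efficient classical sampler would estimate its normalized trace in polynomial time.
\end{proof}

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

\subsection{The doubling sampler}
Put $\eta=\delta/10$, let $\bm A'$ attain $K_\eta(\bm A)$, and set $K=K_\eta(\bm A)+1$.
Write $a_{ij}=|\bm A'(i,j)|$.
The leading singular vectors of a small positive perturbation of $(a_{ij})$ give positive vectors $\bm u,\bm v$ with $\sum_ja_{ij}v_j\le Ku_i$ and $\sum_ia_{ij}u_i\le Kv_j$.
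As in Ref.~\cite{Stahlke}, define subprobability distributions
\begin{equation}
P(i|j)=\frac{a_{ij}u_i}{Kv_j},\qquad P'(j|i)=\frac{a_{ij}v_j}{Ku_i}.
\end{equation}
Let $Z_i(j)=\bm A'(i,j)x_j/P'(j|i)$, and give the missing mass of $P'$ to a dummy index with $Z_i=0$.
Under $P'(\cdot|i)$, the mean of $Z_i$ is $(\bm A'\bm x)_i$.
Moreover,
\begin{equation}
P'(j|i)|Z_i(j)|^2=K^2P(i|j)|x_j|^2,
\label{eq:base}
\end{equation}
so the variances $\nu_i$ of the $Z_i$ sum to at most $K^2$.

Let $R$ be the power of two in $[K^2/\eta,2K^2/\eta)$.
One trial proceeds as follows.
\begin{enumerate}
\item Sample $j$ from $\bm x$, and sample $i$ from $P(\cdot|j)$, aborting with the missing probability. Start with the list $(j)$.
\item Suppose that the list has length $r<R$ and that $Z_i$ has average $z$ on it. Draw $r$ fresh indices from $P'(\cdot|i)$, with average $z'$. Continue with probability
\begin{equation}
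\frac{|z+z'|^2}{2(|z|^2+|z'|^2)}\le1,
\end{equation}
and abort otherwise. Join the two lists in random order and repeat.
\item When the length reaches $R$, return $i$.
\end{enumerate}

We claim that the trial reaches $(i;j_1,\dots,j_r)$ with probability
\begin{equation}
\frac1{K^2}\Big|\frac1r\sum_{a=1}^rZ_i(j_a)\Big|^2\prod_{a=1}^rP'(j_a|i).
\end{equation}
For $r=1$ this is Eq.~\eqref{eq:base}.
For the induction step, either half of the new list may be the old one, as in multiple-try sampling~\cite{LLW}.
This gives the factor $(|z|^2+|z'|^2)/2$, which the continuation probability turns into $|(z+z')/2|^2$.

Summing over lists, the trial reaches length $r$ with index $i$ with probability $(|(\bm A'\bm x)_i|^2+\nu_i/r)/K^2$.
It therefore reaches length $r$ with probability at most $4/K^2+1/r$, and its expected cost is at most $2+4R/K^2+\log_2R$.
It returns $i$ with probability $p_i/K^2$, where $p_i=|(\bm A'\bm x)_i|^2+\nu_i/R$ and
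\begin{equation}
\sum_i\big|p_i-|(\bm A\bm x)_i|^2\big|\le\eta(2+\eta)+\eta\le4\eta .
\end{equation}

Run $t=\lceil K^2/\eta^2\rceil$ trials, and let $s$ be the number that return an index.
Output each of these $s$ results with probability $\min\{K^2/t,1/s\}$, and output $\perp$ otherwise.
Without the minimum, index $i$ would receive total weight exactly $p_i$.
The variable $sK^2/t$ has mean at most $1+4\eta$ and standard deviation at most $2\eta$, so the minimum removes weight at most $6\eta$.
The total variation error is at most $10\eta=\delta$, and the expected cost satisfies Eq.~\eqref{eq:law-up}.

\subsection{A dual witness and a test function}

\begin{lemma}\label{lem:dual}
If $\ope{\bm A}\le1$ and $K_\eta(\bm A)>K>0$, there are a matrix $\bm W$ and nonnegative vectors $\bm u,\bm v$ of norm at most one such that $\|\bm W\|_1\le1$ and
\begin{equation}
\operatorname{Re}\tr(\bm W^\dagger\bm A)\ge\eta,\qquad|\bm W(i,j)|\le u_iv_j/K .
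\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of matrices with $|\bm W(i,j)|\le u_iv_j$ for some such $\bm u,\bm v$.
It is compact.
It is also convex, since by the Cauchy--Schwarz inequality we may average the squares $u_i^2$ and $v_j^2$.
Its support function is $\mathcal I$, so $\mathcal B$ is the unit ball of the dual norm $\mathcal I^*$.

The compact convex sets $\{\bm A':\mathcal I(\bm A')\le K\}$ and $\{\bm A':\ope{\bm A-\bm A'}\le\eta\}$ are disjoint.
A separating matrix with $\|\bm W\|_1=1$ satisfies $\operatorname{Re}\tr(\bm W^\dagger\bm A)-\eta>K\mathcal I^*(\bm W)$.
The left side is at most one, so $K\bm W\in\mathcal B$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\xi\sim\CN(0,1)$, and for $r\ge0$ put
\begin{equation}
g(r)=6e^{-5r}-\tfrac{12}5e^{-2r}+\tfrac8{25}e^{-r}.
\end{equation}
Then $|g|\le7$, and $\E\,g(|\mu+\xi|^2)\ge0$ for every $\mu\in\mathbb C$.
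For $0<s\le1/10$, however, $\E[|\xi|^2g(|\xi|^2/s^2)]\le-s^4/30$.
\end{lemma}

\begin{proof}
We have $\E e^{-a|\mu+\xi|^2}=(1+a)^{-1}e^{-a|\mu|^2/(1+a)}$.
With $y=e^{-|\mu|^2/6}$, the first expectation is $y^3(y-2/5)^2$.
The second is
\begin{equation}
s^4\left[\frac6{(5+s^2)^2}-\frac{12/5}{(2+s^2)^2}+\frac{8/25}{(1+s^2)^2}\right],
\end{equation}
and the bracket is at most $0.56-2.4/2.01^2<-1/30$.
\end{proof}

\subsection{The hard input}
Put $\eta=C\delta^{1/4}$, where $C$ is a large constant fixed below.
We may assume $\eta<1$, since otherwise $K_\eta(\bm A)=0$.
In particular, $\delta\le1/4$.
Fix $0<K<K_\eta(\bm A)$ and an algorithm with error $\delta$ and expected cost at most $T$.
Define
\begin{equation}
\begin{aligned}
T_1&=\lceil(T+1)/\delta\rceil,&\Lambda&=\ln(T_1/\delta^2),\\
t&=\lceil12\Lambda T_1/\delta\rceil+1,&M&=\lfloor\delta^2\eta^2K^2\rfloor .
\end{aligned}
\end{equation}
We assume
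\begin{equation}
t\le\delta^2M
\label{eq:assume}
\end{equation}
and derive a contradiction.

Take $\bm W,\bm u,\bm v$ from Lemma~\ref{lem:dual}.
Then $\flo{\bm W}\le1/K$ and $\|\bm W\|_1\ge\eta$, so $\bm W$ has at least $\eta^2K^2$ columns.
Set to zero the $\lfloor\eta^2K^2/4\rfloor$ largest entries of $\bm v$ and the corresponding columns of $\bm W$.
The removed part of $\bm W$ has trace norm at most $\eta/2$.
Keeping the same names, we now have
\begin{equation}
\operatorname{Re}\tr(\bm W^\dagger\bm A)\ge\eta/2,\qquad\max_jv_j\le2/(\eta K),
\end{equation}
and the upper bounds on $\bm W$ still hold.
Let $B$ be a set of $M$ of the removed coordinates.

Let $\bm W=\sum_a\lambda_a\bm l_a\bm r_a^\dagger$ be a singular value decomposition, and let the $\xi_a$ be independent $\CN(0,1)$ variables.
Define
\begin{equation}
\bm y=\sum_a\sqrt{\lambda_a}\,\xi_a\bm l_a,\qquad
\bm x=\sum_a\sqrt{\lambda_a}\,\xi_a\bm r_a+\bm e .
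\end{equation}
The coordinates of $\bm e$ are independent circular Gaussians, with variance $1/M$ on $B$ and variance $v_j^2$ elsewhere.
The input to the algorithm is $\bm x/\|\bm x\|$, and $\bm y$ is used only in the analysis.

We have $\E\,\bm y\bm x^\dagger=\bm W$ and $\Gamma\coloneqq\E\|\bm x\|^2\in[1,3]$.
The block $\bm x_B$ is isotropic and independent of the remaining coordinates $\bm x_{B^c}$.
For a centered circular Gaussian vector, the standard deviation of the squared norm is the Frobenius norm of the covariance.
Hence
\begin{equation}
\operatorname{sd}\|\bm x_{B^c}\|^2\le\frac3{\eta K},\qquad
\operatorname{sd}\|\bm x\|^2\le\frac{1+3\delta}{\sqrt M}\le2\delta ,
\label{eq:sd}
\end{equation}
where the last step uses Eq.~\eqref{eq:assume}.

Put $\pi_i=\E|(\bm A\bm x)_i|^2$ and $\sigma_i^2=\E|y_i|^2+u_i^2$, so that $\sum_i\pi_i\le3$ and $\sum_i\sigma_i^2\le2$.
Define $\theta_i\in[0,1]$ by
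\begin{equation}
\big|\E\,\overline{y_i}(\bm A\bm x)_i\big|=\theta_i\sigma_i\sqrt{\pi_i},
\label{eq:theta}
\end{equation}
with $\theta_i=0$ if $\sigma_i\pi_i=0$.
The left sides sum to at least $\eta/2$, so $\sum_i\pi_i\theta_i^2\ge\eta^2/8$.
Call $i$ active if $\theta_i\ge\eta/8$.
The other indices contribute at most $3\eta^2/64$ to this sum.
The Cauchy--Schwarz inequality then gives
\begin{equation}
\sum_{i\text{ active}}\pi_i\theta_i^4\ge\frac13\Big(\frac{\eta^2}{16}\Big)^2 .
\label{eq:active}
\end{equation}

For active $i$, set $s_i=\theta_i/10$ and
\begin{equation}
\Phi(\bm x,i)=g\big(|(\bm A\bm x)_i|^2/(\pi_is_i^2)\big).
\end{equation}
Set $\Phi=0$ on all other outcomes, including $\perp$.
Lemma~\ref{lem:test} and Eq.~\eqref{eq:active} give $\E\sum_i|(\bm A\bm x)_i|^2\Phi(\bm x,i)\le-3c_0\eta^4$ for an absolute constant $c_0>0$.
Dividing the sum by $\|\bm x\|^2$ in place of $\Gamma$ changes its expectation by at most $7\,\E|1-\|\bm x\|^2/\Gamma|\le14\delta$.
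For an exact sample $i$ we therefore have
\begin{equation}
\E\,\Phi(\bm x,i)\le-c_0\eta^4+14\delta .
\label{eq:negative}
\end{equation}

\subsection{Entry queries cannot pass the test}
Consider an algorithm that makes fewer than $t$ adaptive entry queries to $\bm x$ and receives nothing else.
Given its coins and answers, $\bm x$ has the Gaussian law conditioned on the queried coordinates $\bm x_S$.
The covariance of $\bm x$ dominates $\operatorname{diag}(v_j^2)$, and the coordinates with $v_j=0$ are independent of everything else.
Thus, for each fixed $S$ with $|S|<t$, the projection of $y_i$ onto the span of $\bm x_S$ has variance at most
\begin{equation}
\sum_{j\in S,\,v_j>0}\frac{|\bm W(i,j)|^2}{v_j^2}\le\frac{t\,u_i^2}{K^2}\le\Big(\frac{\eta\sigma_i}{16}\Big)^2 .
\end{equation}
For active $i$, this projection accounts for at most half of the correlation in Eq.~\eqref{eq:theta}.
The conditional variance of $(\bm A\bm x)_i$ is therefore at least $\pi_i\theta_i^2/4\ge\pi_is_i^2$.

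Consequently, the conditional law of $(\bm A\bm x)_i/(s_i\sqrt{\pi_i})$ is a mixture of translates of $\CN(0,1)$.
Whatever index the algorithm chooses, Lemma~\ref{lem:test} gives
\begin{equation}
\E\,\Phi(\bm x,i)\ge0 .
\label{eq:positive}
\end{equation}
It remains to turn the given algorithm into one of this form while changing the law of $(i,(\bm A\bm x)_i)$ by $O(\delta)$.

\subsection{Removing the samples and the norm}
First stop the algorithm after $T_1$ queries, at cost $\delta$.
Give the simulator the number $\|\bm x\|^2$, so that it can normalize entries.
To produce a sample, propose $j$ with probability $\E|x_j|^2/\Gamma$, query $x_j$, and accept with probability $\min\{1,|x_j|^2/(\Lambda\E|x_j|^2)\}$.

The clipped mass $\Delta=\sum_j(|x_j|^2-\Lambda\E|x_j|^2)_+$ has mean $\Gamma e^{-\Lambda}\le3\delta^2/T_1$.
By Eq.~\eqref{eq:sd} and Markov's inequality, both $\|\bm x\|^2\ge1/2$ and $\Delta\le\delta/T_1$ hold except with probability $7\delta$.
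For such $\bm x$, each sample has error at most $2\delta/T_1$ and takes at most $12\Lambda$ proposals in expectation.
Stopping after $t-1$ entry queries costs another $\delta$.
We have obtained, at cost $O(\delta)$, an algorithm that uses only the number $\|\bm x\|^2$ and $t-1$ entries.

We now show that this number can be replaced by one independent of $\bm x$.
Fix the coins and $\bm x_{B^c}$.
Running the algorithm and then evaluating $(\bm A\bm x)_i$ reads at most $t$ adaptively chosen linear functionals of $\bm x_B$.
Orthonormalize them, pad to exactly $t$, and call their values $\bm\zeta\in\mathbb C^t$.
The pair $(i,(\bm A\bm x)_i)$ is a function of the coins, $\bm x_{B^c}$, $\bm\zeta$, and the number supplied as the squared norm.

Given its norm, $\bm x_B$ is uniform on a sphere.
By unitary invariance, $(\bm\zeta,\|\bm x_B\|)$ has the same law as the first $t$ coordinates of $\bm x_B$ together with $\|\bm x_B\|$.
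This holds whether the supplied number is the true squared norm or an independent variable.
In the first case the supplied number equals $Y+Y'$, where
\begin{equation}
Y=\|\bm x_{B^c}\|^2+\|\bm\zeta\|^2
\end{equation}
and $MY'$ is an independent gamma variable of shape $M-t$.
For the second case we supply an independent copy of $\E Y+Y'$.

The density of $Y'$ is unimodal.
By Stirling's formula it is at most $M/\sqrt{2\pi(M-t-1)}\le\sqrt M$.
A shift by $s$ therefore changes its law by at most $|s|\sqrt M$.
By Eqs.~\eqref{eq:assume} and~\eqref{eq:sd}, the two experiments differ in total variation by at most
\begin{equation}
\sqrt M\,\E|Y-\E Y|\le\frac{3\sqrt M}{\eta K}+\sqrt{\frac tM}\le4\delta .
\end{equation}

The second experiment uses only entry queries, so Eq.~\eqref{eq:positive} applies to it.
It is also within $O(\delta)$ of the exact sampler.
Since $|\Phi|\le7$, Eq.~\eqref{eq:negative} gives $c_0\eta^4\le C_0\delta$ for an absolute constant $C_0$ that does not depend on $C$.
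Choosing $C^4>C_0/c_0$ yields the contradiction.

Thus Eq.~\eqref{eq:assume} fails, and $t+1>\delta^4\eta^2K^2$.
By the definition of $t$,
\begin{equation}
(T+1)\log\frac{T+2}\delta=\Omega(\delta^{13/2}K^2).
\end{equation}
Either $T+1\ge K^2$, or the logarithm is $O(\delta^{-1/2}\log(2+K))$.
Letting $K$ increase to $K_\eta(\bm A)$ proves Eq.~\eqref{eq:law-low} and completes the proof of Theorem~\ref{thm:law}. \qed

\end{document}
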